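\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\newtheorem{prob}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tg}{\mathcal{T}}
\newcommand{\utr}{u_{\mathrm{tr}}}

\title{Collision Avoidance Without Distance Information: Counterexamples and a Short Proof Under a Speed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looming lets an observer react to an approaching object without knowing its distance. Marinho, Amrouche, Stipanovi\'c, Cichella and Hovakimyan built a steering law for a unicycle on this cue, and stated that it maintains a minimum distance and time-to-collision. Their theorem is false as stated, even for the constants of their experiments, so it cannot be proved at full strength. We give a short proof of a corrected theorem. Under their assumptions and design bounds, their conclusion holds for the unchanged law if the minimum speed of the vehicle exceeds the maximum speed of the obstacle by an explicit margin. The law can be tuned to meet this margin whenever the vehicle is strictly faster, and fails for every admissible tuning otherwise. If the loom fed to the law is given a floor, it suffices that the vehicle be at least as fast as the obstacle, a condition that no heading law can do without.
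\end{abstract}

\section{Introduction}
Small ground robots and drones often carry a single camera and no range sensor. A camera reports the direction of a moving obstacle and the rate at which its image grows, but not its distance. Safety guarantees that use only these signals are therefore of practical value.

Guarantees of this kind have been developed from the line-of-sight angle alone \cite{cichella}, and from that angle together with time-to-collision \cite{marinho18,amrouche}. The subject of this paper is Theorem~1 of Marinho et al.\ \cite{source}, which is set in the avoidance control framework of Leitmann and Skowronski \cite{leitmann}. It asserts safety for all time and assumes no relation between the speeds of the vehicle and the obstacle. We know of no other proof of it, and of no earlier correction.

Related results with range measurements compare the capabilities of the two agents. Matveev, Hoy and Savkin \cite[Lemma~4.1, Theorem~4.1]{matveev} show that a velocity-controlled robot starting arbitrarily near an obstacle must be at least as fast as the obstacle advances, and that a strict advantage suffices. Sah, Banday and Keshavan \cite{sah} obtain line-of-sight barrier certificates by comparing maneuvering authority.

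This paper shows that the theorem of \cite{source} is false as stated (Proposition~\ref{prop:false}), so every result below falls short of that statement. Keeping the assumptions and design bounds of \cite{source}, we prove its conclusion for the original law under one added inequality, a speed margin. We also prove it for a slightly modified law whenever the vehicle is at least as fast as the obstacle (Theorem~\ref{thm:main}). The same argument identifies exactly the constants for which the original law keeps the state out of the avoidance region (Proposition~\ref{prop:exact}).

The proof examines the first contact with the avoidance region, and rests on one lower bound for the turning rate. It uses no combined Lyapunov function and no external avoidance theorem. The control law, the functions $A_1,A_2$, and the substitution used to estimate $\ddot\rho$ come from \cite{source}. First-contact arguments are classical and go back to Nagumo \cite{nagumo}. The idea behind our faster-obstacle example is that of \cite{matveev}.

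\section{Biological Inspiration}
The relative growth rate of a small retinal image approximates the reciprocal of the time-to-collision, a quantity long studied as a cue for braking \cite{lee}. For an obstacle at distance $\rho$, this cue is modeled by the \emph{loom}
\[
l=\min\{\dot\rho/\rho,\,0\}.
\]
The loom is small during a slow approach, however near the obstacle is. This is one of the two reasons why the stated guarantee fails.

\section{Problem Formulation}
The vehicle is a planar unicycle with speed $V$, acceleration $a=\dot V$ and heading $\psi$. Its turning rate is
\[
\dot\psi=u_{\mathrm{ca}}+\utr ,
\]
where $u_{\mathrm{ca}}$ is the avoidance command. The speed and the tracking command $\utr$ are set by an exogenous controller. The obstacle is a unicycle with speed $V_o$, heading $\psi_o$ and velocity vector $v_o$.

Let $\lambda$ be the angle of the line of sight from the vehicle to the obstacle. Put $e=(\cos\lambda,\sin\lambda)$ and $n=(-\sin\lambda,\cos\lambda)$, and let $\theta\in(-\pi,\pi]$ be $\psi-\lambda$ modulo $2\pi$. Then
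\begin{equation}\label{eq:kin}
\dot\rho=v_o\cdot e-V\cos\theta,\qquad
\rho\dot\lambda=v_o\cdot n-V\sin\theta .
\end{equation}
The state is $x=(\rho,\dot\rho,\lambda,\dot\lambda,\psi,V)$. The following assumptions are those of \cite{source}, and are in force throughout.

\begin{asm}\label{asm:bounds}
The signals $V,V_o,\psi_o$ are Lipschitz and $\utr$ is measurable. For known positive constants, with $V_{\min}<V_{\max}$,
\begin{gather*}
V_{\min}\le V\le V_{\max},\quad |a|\le a_{\max},\quad |\utr|\le U,\\
0\le V_o\le W,\quad |\dot V_o|\le a_{o,\max},\quad |\dot\psi_o|\le\dot\psi_{o,\max}.
\end{gather*}
In particular, $|\dot v_o|\le b:=W\dot\psi_{o,\max}+a_{o,\max}$.
\end{asm}

\begin{asm}
Apart from the vehicle's own motion, the controller measures only $l$, $\lambda$ and $\dot\lambda$.
\end{asm}

\begin{prob}
Given $r,\tau>0$, steer so that $\rho>r$ and $l>-1/\tau$ at all times after the detection time $t_0$.
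\end{prob}

\section{Avoidance Control}
In avoidance control, the forbidden \emph{anti-target} $\Tg$ is enclosed in a larger \emph{avoidance region} $\A$. We call $\A$ \emph{avoidable} if, under some heading law, no trajectory starting outside $\A$ enters it, for any signals allowed by Assumption~\ref{asm:bounds}. The usual method checks that a test function is nondecreasing on a \emph{conflict region}. This requires every path into $\A$ to cross that region just before entry.

\section{Avoidance Regions}
For design parameters $\beta,\omega>0$, define
\begin{gather*}
\Delta=\frac{\pi-|\theta|}{\beta},\qquad T=\tau+\frac{\pi}{\beta},\\
S=V+W,\qquad R=r+S\Delta,\\
A_1=\frac{\dot\rho}{\rho}+\frac1{\tau+\Delta},\qquad A_2=\rho-R .
\end{gather*}
Thus $T$ is the constant $\gamma/\beta$ of \cite{source}, and $\tau\le\tau+\Delta\le T$. The regions of \cite{source} are
\begin{align*}
\Tg&=\{l\le-1/\tau\}\cup\{\rho\le r\},\\
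\A&=\{A_1\le0\}\cup\{A_2\le0\}\ \supseteq\ \Tg,\\
\Omega_\A&=\{x\notin\A:\ -l\ge1/T,\ \rho\le\omega\}.
\end{align*}

\section{Main Result}
Write $y^+=\max\{y,0\}$ and $q=(-\dot\lambda\sin\theta)^+$. For a gain $k$ and a signal $z\ge0$, consider the law
\begin{equation}\label{eq:law}
u_{\mathrm{ca}}=\dot\lambda+\sigma\beta\,(h+m),
\end{equation}
where
\begin{gather*}
h=T^2(z^2+\alpha),\qquad m=\frac{2\omega z}{S},\\
\alpha=\frac{kz^2+Vq+(a\cos\theta)^+}{R}.
\end{gather*}
Here $\sigma=1$ for $0\le\theta<\pi$ and $\sigma=-1$ for $-\pi<\theta<0$. At $\theta=\pi$ we allow any $\sigma\in[-1,1]$, so that sliding motions are included. A \emph{trajectory} is any locally absolutely continuous solution of the closed loop, on its interval of definition.

The \emph{original law} \cite[Eq.~(16)]{source} is \eqref{eq:law} with $z=-l$. We read its variable $x_1$ as the loom, because \cite{source} takes $x_1\le0$ and measures only $l$. The \emph{floored law} is \eqref{eq:law} with $z=\max\{-l,1/T\}$. The two laws agree on $\Omega_\A$, and both are bounded outside $\Tg$.

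With $\mu=U/\beta$, the design bounds (14), (17), (18) and (20) of \cite{source} read
\begin{equation}\label{eq:design}
\begin{gathered}
\omega>r+(V_{\max}+W)\frac{\pi}{\beta},\qquad
\mu<\min\Big\{1,\frac{\omega}{TV_{\max}}\Big\},\\
\frac{\pi a_{\max}}{\beta}<\frac{\omega}{T},\qquad k\ge T^2b .
\end{gathered}
\end{equation}
They give $r\le R<\omega$ and $|a|\Delta<\omega/T$. Theorem~1 of \cite{source} asserts that \eqref{eq:design} implies the following.

\begin{clm}\label{clm}
Under the original law, every trajectory with $x(t_0)\notin\A$ stays outside $\A$, and so never reaches $\Tg$.
\end{clm}

Section~\ref{sec:counter} refutes this implication. The corrected statement is as follows.

\begin{thm}[Collision Avoidance]\label{thm:main}
Let \eqref{eq:design} hold and let $W\le V_{\min}$. Suppose that either
\begin{enumerate}
\item[(a)] the original law is used and
\begin{equation}\label{eq:margin}
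\kappa\,(V_{\min}-W)\ \ge\ \frac{\pi a_{\max}}{\beta}+\mu\,(V_{\min}+W),
\end{equation}
where $\kappa=\min\{1,(TV_{\min}/\omega)^2\}$; or
\item[(b)] the floored law is used.
\end{enumerate}
Then every trajectory with $x(t_0)\notin\A$ stays outside $\A$, and so never reaches $\Tg$.
\end{thm}

\begin{proof}
Relations between derivatives are meant almost everywhere. Recall that an absolutely continuous function has derivative zero almost everywhere on each of its level sets.

Since $\dot\theta=\sigma\beta(h+m)+\utr$, we have
\begin{equation}\label{eq:turn}
-\dot\Delta\ge h+m-\mu\qquad\text{on }\{\Delta>0\}.
\end{equation}
This includes the set $\{\theta=0\}$, where $\dot\Delta=\dot\theta=0$ and so $h+m=-\utr/\beta\le\mu$. On $\{\Delta=0\}$, \eqref{eq:kin} gives $\dot\rho\ge V-W\ge0$. Finally, by \eqref{eq:design} and $S\le2V_{\max}$,
\begin{equation}\label{eq:absorb}
z\ge1/T\quad\Longrightarrow\quad h>\mu\ \text{ and }\ m>\mu .
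\end{equation}
So either term of \eqref{eq:turn} can cancel the tracking command and leave the other term intact.

Suppose that the trajectory first meets $\A$ at $t_1>t_0$. Then $A_1,A_2>0$ on $[t_0,t_1)$ and some $A_i(t_1)=0$. We reach a contradiction by showing that this $A_i$ is nondecreasing just before $t_1$.

\emph{Case 1: $A_1(t_1)=0$.} At $t_1$ we have $-l=1/(\tau+\Delta)\ge1/T$. In particular $\dot\rho<0$, so $\Delta>0$. By continuity, $h\ge T^2z^2>\mu$ near $t_1$, so $\Delta$ is strictly decreasing there by \eqref{eq:turn}. Hence $\Delta(t_1)<\pi/\beta$, which means $-l(t_1)>1/T$.

Just before $t_1$, both laws therefore have $z=-\dot\rho/\rho>1/T$, and \eqref{eq:turn} and \eqref{eq:absorb} give $-\dot\Delta\ge h$. Thus $\dot\theta\sin\theta=-\beta\dot\Delta|\sin\theta|\ge0$, and also $kz^2\ge b$. Differentiating the first equation of \eqref{eq:kin} and substituting the second,
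\begin{align*}
\ddot\rho&=\dot v_o\cdot e+\rho\dot\lambda^2+V\dot\lambda\sin\theta-a\cos\theta+V\dot\theta\sin\theta\\
&\ge-b-Vq-(a\cos\theta)^+\ \ge\ -R\alpha\ \ge\ -\rho\alpha .
\end{align*}
Therefore
\[
\dot A_1=\frac{\ddot\rho}{\rho}-z^2-\frac{\dot\Delta}{(\tau+\Delta)^2}
\ \ge\ -\alpha-z^2+\frac{h}{T^2}=0 .
\]

\emph{Case 2: $A_2(t_1)=0$.} Just before $t_1$ we have $\rho<\omega$, and hence $\dot\rho\ge-\omega z$. On $\{\Delta=0\}$ we have $\dot A_2=\dot\rho\ge0$. On $\{\Delta>0\}$, \eqref{eq:turn} gives
\begin{equation}\label{eq:F}
\dot A_2\ \ge\ F:=\dot\rho+2\omega z-a\Delta+S(h-\mu).
\end{equation}
If $z\ge1/T$, then \eqref{eq:absorb} yields
\begin{equation}\label{eq:fast}
F\ge\omega z-\omega/T\ge0 .
\end{equation}
This settles (b).

For (a), we use that a faster vehicle sees either the range or the bearing change. By \eqref{eq:kin},
\begin{align*}
|\dot\rho|+\rho q&\ge-\dot\rho\cos\theta-\rho\dot\lambda\sin\theta\\
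&=V-v_o\cdot(e\cos\theta+n\sin\theta)\ \ge\ V-W .
\end{align*}
Now $\dot\rho+2\omega z\ge|\dot\rho|$. Also $Sh\ge T^2V^2q/R\ge\kappa\rho q$, because $S\ge V$ and $\rho R\le\omega^2$. Hence
\[
F\ge\kappa(V-W)-\pi a_{\max}/\beta-\mu(V+W).
\]
By \eqref{eq:margin}, the right side is nonnegative at $V=V_{\min}$. It increases with $V$, since \eqref{eq:margin} forces $\kappa>\mu$. So $F\ge0$.
\end{proof}

\begin{rem}
The margin can be met with moderate gains. In SI units, take $V_{\min}=1$, $V_{\max}=1.5$, $W=a_{\max}=r=0.5$ and $U=\tau=1$. Then $\beta=10$, $\omega=1.2$ and $k=T^2b$ satisfy \eqref{eq:design} and \eqref{eq:margin}.
\end{rem}

\begin{rem}\label{rem:floor}
Under the floored law $h+m\ge1>\mu$ always. So $|\theta|$ increases to $\pi$, where $\sigma=-\utr/(\beta(h+m))$ holds it. In case (b), trajectories therefore exist for all time. The vehicle keeps fleeing, so this law establishes avoidability at the expense of the mission.
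\end{rem}

The margin \eqref{eq:margin} is only a sufficient condition, but the proof also yields the exact one. Through \eqref{eq:kin}, regard $F$ with $z=-l$ as a continuous function of $\rho,\theta,V,a$ and the components $v_o\cdot e$, $v_o\cdot n$.

\begin{prop}\label{prop:exact}
Let \eqref{eq:design} hold. Then Claim~\ref{clm} is true if and only if $W\le V_{\min}$ and $F\ge0$ whenever $\rho=R$, $V_{\min}\le V\le V_{\max}$, $|a|\le a_{\max}$ and $|v_o|\le W$.
\end{prop}

\begin{proof}
Assume the two conditions. Case 1 above did not use \eqref{eq:margin}. In Case 2, $F$ is Lipschitz in $\rho\in[r,\omega]$, with a constant $C$ independent of its other arguments. So $\dot A_2\ge-CA_2$ just before $t_1$. Then $\exp(Ct)A_2$ is nondecreasing there and cannot reach zero.

Conversely, $W\le V_{\min}$ is necessary by Proposition~\ref{prop:false}(i) below. Suppose that $F<0$ at a point with $\rho=R$. By continuity we may take $0<|\theta|<\pi$ and $V_{\min}<V<V_{\max}$. By \eqref{eq:fast}, $z<1/T$ at this point, so $A_1>0$. Hold $a$ and $v_o$ constant for a short time, with $\utr=-\sigma U$. Near the point, $\dot A_2=F$ is then bounded above by a negative constant. A trajectory started there with $\rho$ slightly above $R$ begins outside $\A$ and enters it.
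\end{proof}

\section{Counterexamples}\label{sec:counter}
The proof in \cite{source} estimates $\dot A_1$ and $\dot A_2$ only on $\Omega_\A$, and this leaves two gaps. At $\theta=\pi$, turning cannot reduce $\Delta$ any further. Moreover, $\Omega_\A$ does not surround $\A$: a slow approach, with $-l<1/T$, reaches $A_2=0$ without visiting $\Omega_\A$. Both gaps lead to actual failures.

\begin{prop}\label{prop:false}
Let \eqref{eq:design} hold. In each case below, there are signals obeying Assumption~\ref{asm:bounds} that take a state outside $\A$ into $\Tg$:
\begin{enumerate}
\item[(i)] $W>V_{\min}$, with any heading law;
\item[(ii)] $W\ge V_{\min}$, with the original law;
\item[(iii)] $(TV_{\min}/r)^2<\mu$, with the original law and a stationary obstacle.
\end{enumerate}
\end{prop}

The following scenarios prove the three cases. In each, the vehicle starts at the origin at $t_0=0$, with $\lambda=0$.

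\subsection{Scenario 1: A faster obstacle}
Take $V\equiv V_{\min}$ and $\theta(0)=\pi$. For $1<c\le W/V_{\min}$, let the obstacle start at $(cr,0)$ with constant velocity $(-cV_{\min},0)$. Initially $\Delta=0$, $\rho>r$ and $-l=(c-1)V_{\min}/(cr)$. So $x(0)\notin\A$ when $c$ is close to $1$. At time $r/V_{\min}$ the obstacle is at the origin, and the vehicle is within distance $r$ of the origin however it has steered. This proves (i).

The failure also occurs from inside $\Omega_\A$, with the constants of the experiments in \cite{source}:
\begin{gather*}
r=\tau=0.5,\quad V_{\min}=0.2,\quad V_{\max}=0.5,\quad W=2,\\
U=1,\quad a_{\max}=3.5,\quad \beta=6.3,\quad \omega=1.75 .
\end{gather*}
These satisfy \eqref{eq:design} with any $k\ge T^2b$, and $T\approx0.9987$. Start with $\theta=\pi/2$, and let the obstacle start at $(1.6,0)$ with constant velocity $(-2,0)$. Then $\Delta<1/4$, so
\[
\tau+\Delta<0.75<-1/l=0.8<T,\quad R<1.125<\rho<\omega .
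\]
Thus $x(0)\in\Omega_\A$. At $t=0.8$ the obstacle is at the origin, and the vehicle has traveled at most $0.4<r$. No choice of steering or admissible speed avoids $\Tg$.

\subsection{Scenario 2: An equally fast obstacle}
Let both agents move in straight lines at speed $V_{\min}$, with $\psi=\pi/2-\varepsilon$, $\psi_o=\pi/2+\varepsilon$ and $\rho(0)=\omega$. By \eqref{eq:kin}, $\lambda\equiv0$ and $\dot\rho=-2V_{\min}\sin\varepsilon$. While $\rho\ge r$ we have $q=a=0$ and $z=O(\varepsilon)$, so $h+m=O(\varepsilon)$ uniformly.

For small $\varepsilon>0$, the tracking command $\utr=-\beta(h+m)$ is therefore admissible, and it makes this motion a closed-loop trajectory. The trajectory starts outside $\A$, since $\omega>R$ and $z<1/T$. It reaches $\rho=r$ in finite time. This proves (ii).

\subsection{Scenario 3: A stationary obstacle}
Let $v_o=0$, and let the vehicle follow the spiral $\theta\equiv\pi/2-\varepsilon$ at speed $V_{\min}$, from $\rho(0)=\omega$. Then $\dot\rho=-V_{\min}\sin\varepsilon$. While $\rho\ge r$ we have $z=O(\varepsilon)$ and $q\le V_{\min}/r$, so for small $\varepsilon>0$
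\[
h+m\le(TV_{\min}/r)^2+O(\varepsilon)<\mu .
\]
Again $\utr=-\beta(h+m)$ is admissible and realizes the motion, which starts outside $\A$ and reaches $\rho=r$. This proves (iii).

Decreasing $V_{\min}$ and $W$ preserves \eqref{eq:design}, so case (iii) can occur with $W<V_{\min}$. A speed advantage alone thus cannot replace \eqref{eq:margin}. Scenarios 2 and 3 keep $\dot\rho<0$ and $0<\theta<\pi$, so they do not depend on our conventions for $x_1$ or $\sigma$.

\begin{cor}
Fix $r$, $\tau$ and the constants of Assumption~\ref{asm:bounds}.
\begin{enumerate}
\item For any $\beta,\omega,k$ satisfying \eqref{eq:design}, the region $\A$ is avoidable if and only if $W\le V_{\min}$.
\item Claim~\ref{clm} holds for some $\beta,\omega,k$ satisfying \eqref{eq:design} if and only if $W<V_{\min}$.
\end{enumerate}
\end{cor}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:main}(b), Remark~\ref{rem:floor} and Proposition~\ref{prop:false}(i). In part 2, necessity is Proposition~\ref{prop:false}(ii). For sufficiency, fix $\omega>r$, set $k=T^2b$, and let $\beta\to\infty$. Then $T\to\tau$, $\mu\to0$, and $\kappa$ has a positive limit. So \eqref{eq:design} and \eqref{eq:margin} hold for large $\beta$, and Theorem~\ref{thm:main}(a) applies.
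\end{proof}

\section{Conclusion}
The guarantee stated in \cite{source} does not hold without a condition on the speeds. Under the design bounds of that paper, a short first-contact argument restores it: for the original law under the margin \eqref{eq:margin}, and for the floored law under the necessary condition $W\le V_{\min}$. A guarantee against faster obstacles would need different hypotheses, such as a larger initial separation or further limits on the obstacle's motion.

\end{document}
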